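# Reducing Total Biharmonic Distance in Nearly Linear Time for Every Link Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The total biharmonic distance measures how poorly a network is connected. We consider lowering it by adding $k$ edges to a connected, simple, unweighted graph with $n$ nodes and $m$ edges, when any missing edge may be added. The fast algorithm of Zhou and Zhang takes $\tilde O(k(nl+m)/\epsilon^2)$ time, where $l\le n$ is the size of an approximate convex hull, and its guarantee concerns the gradient of each selected edge. We give two randomized algorithms that run in $\tilde O(m+k)$ time and have guarantees for the whole solution. With high probability, the first adds exactly $k$ edges and obtains a constant fraction of the largest possible decrease, and the second adds $O(k)$ edges and reaches a value no larger than the optimum for $k$ edges. The constants are absolute but far from practical. We also show that an edge of maximum gradient can obtain only an $O(n^{-2/5})$ fraction of the best single-edge decrease.

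## 1 Introduction

Biharmonic distance is a variant of resistance distance that gives more weight to the global structure of a graph [2]. The sum of its squares over all node pairs is the total biharmonic distance $B(G)$, which governs the effect of noise on second-order consensus networks [3]. It is therefore natural to ask which $k$ new links lower $B(G)$ the most.

Zhou and Zhang [1] introduced this problem and showed that its objective is not supermodular. Their greedy algorithm DeterDiff takes $O(n^3+kn^2)$ time. Its guaranteed fraction of the optimal decrease is of order $(\lambda_2/n)^5$, where $\lambda_2$ is the algebraic connectivity. This is $O(n^{-5})$ as soon as the graph has a leaf. Their main algorithm, ApproxFast, takes $\tilde O(k(nl+m)/\epsilon^2)$ time and selects an edge of nearly maximum gradient in each of $k$ rounds. No comparison with the optimum is given for it.

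We improve both the running time and the guarantee, for every connected simple unweighted graph and every feasible budget. Our contributions are as follows.

- **Exactly $k$ edges.** The randomized algorithm BatchFast takes $\tilde O(m+k)$ time and, with high probability, obtains an absolute constant fraction of the optimal decrease (Theorem 4.6). The parameter $l$ and the multiplicative factor $k$ both disappear from the running time.
- **No loss with $O(k)$ edges.** The randomized algorithm SwapFast takes $\tilde O(m+k)$ time and, with high probability, finds $O(k)$ missing edges that do at least as well as the best $k$ (Theorem 5.4).
- **A limit of the gradient rule.** The per-round guarantee of ApproxFast implies no constant approximation ratio, even on trees with $k=1$ (Lemma 3.4).

These results are theoretical. We do not optimize the constants and report no experiments. When $\lambda_2$ is comparable to $n$, the bound for DeterDiff can be numerically better than ours.

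## 2 Preliminaries

### 2.1 Notations

We write $\langle A,A'\rangle=\mathrm{Tr}(A^\top A')$, $\|A\|^2=\langle A,A\rangle$ and $\|X\|_C^2=\mathrm{Tr}(X^\top CX)$. We often use that $\langle A,A'\rangle\ge0$ for positive semidefinite matrices. The sum of the entries of a nonnegative vector $y$ is $|y|$. For a pair $e=uv$ of distinct nodes, $b_e=\mathbf e_u-\mathbf e_v$. If $X$ has rows $x_u$, then $x_e=x_u-x_v$.

The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with failure probability below any prescribed inverse polynomial in $n$. We assume that $n$ exceeds a large absolute constant, since smaller instances can be solved exhaustively.

### 2.2 Graphs and Related Matrices

Let $G=(V,E)$ be connected, simple and unweighted, with Laplacian $L\preceq nI$. Its total biharmonic distance is $B(G)=n\,\mathrm{Tr}((L^\dagger)^2)$. Let $Q$ be its set of missing edges.

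A *weighting* assigns a number $c_e\ge0$ to each pair. We identify it with the Laplacian $C=\sum_ec_eb_eb_e^\top$, which satisfies $C\preceq2\,\mathrm{diag}(C)$. Sets and multisets of pairs are integer weightings.

A *network* $H$ is a connected multigraph with $O(n^2)$ unit edges, on $V$ or on $V$ together with one extra node $*$. When a network is fixed, $L$ is its Laplacian, $\mathbf B$ is its incidence matrix, and
$$R_e=b_e^\top L^\dagger b_e,\qquad \rho_e=1+R_e .$$
The resistance $R$ is a metric bounded by hop distance.

Let $P$ be the orthogonal projection onto zero-sum vectors supported on $V$. Put
$$A_H=PL^\dagger P,\qquad \Phi(H)=\|A_H\|^2,$$
and define $A_{H+C}$ and $\Phi(H+C)$ in the same way from $L+C$. Thus $B(G)=n\Phi(G)$. In general, $A_H$ is the pseudoinverse of the Schur complement of $L$ onto $V$.

For a zero-sum vector $\xi$ and $\phi=L^\dagger\xi$, direct minimization gives
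$$\xi^\top\big(L^\dagger-(L+C)^\dagger\big)\xi=\min_z\big\{\|z\|_L^2+\|\phi-z\|_C^2\big\},\tag{1}$$
with minimizer $z=\phi-(L+C)^\dagger\xi$.

### 2.3 Algorithmic Tools

**Solver and sketches.** A symmetric diagonally dominant system with $m$ nonzero entries can be solved to relative error $\delta$ in time $\tilde O(m\log(1/\delta))$ [4]. Suppose that a matrix can be applied to a vector by $O(1)$ solves and sparse products. Multiplying it by $O(\log n)$ random sign vectors preserves its squared row norms and squared row distances within any fixed relative error, with high probability [5, 6]. We call this *sketching*, and always use fresh random vectors.

All nonzero weights and all thresholds below lie between $n^{-O(1)}$ and $n^{O(1)}$. Solver errors can therefore be made negligible, and we absorb them into the slack of the estimates.

**Random trees.** A spanning tree with probability proportional to the product of its weights can be sampled within total variation distance $\delta$ in time $O(m\log m\log(m/\delta))$ [7]. By Wilson's theorem [8], the exact distribution is also generated by adding loop-erased random walks to a root, in any order of starting nodes.

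**Expanders.** For every perfect square $s>1$, a multigraph with $s$ nodes, $O(s)$ edges and $\lambda_2\ge1$ can be built in $\tilde O(s)$ time. It suffices to repeat each edge of the Gabber–Galil expander [9] a constant number of times.

## 3 Problem Formulation

### 3.1 Problem Statement

**Problem 1** ([1])**.** Given $G$ and $1\le k\le|Q|$, find $T^*\subseteq Q$ with $|T^*|=k$ that minimizes $B(G+T^*)$.

### 3.2 Properties of Objective Function

Fix a network $H$. Define the *gain* of a weighting by
$$g(C)=\langle A_H,A_H-A_{H+C}\rangle .$$
Let $\mathrm{opt}_k$ be the largest gain of a multiset of at most $k$ pairs, where existing edges are allowed. Put
$$D=PL^\dagger\mathbf B^\top,\qquad X^C=(L+C)^\dagger D,\qquad X=L^\dagger D.$$
Then $DD^\top=A_H$ and $g(C)=\langle D,X-X^C\rangle$. For one pair, the Sherman–Morrison formula gives $g(e)=\|x_e\|^2/\rho_e$. If $H=G$, then $XX^\top=(L^\dagger)^3$, so $\|x_e\|^2$ is the gradient used in [1].

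**Lemma 3.1.** *For weightings $C$ and $C'$, the following hold.*

1. $g(C)\le\Phi(H)-\Phi(H+C)\le2g(C)$.
2. *We have $g(C)=\min_Z\{\|Z\|_L^2+\|X-Z\|_C^2\}$, attained at $Z=X-X^C$. Hence $g$ is monotone and concave, $g(C)\le\|X\|_C^2$, and $g(C)$ can be estimated by sketching.*
3. *If $C'\preceq L+C$, then $g(C+C')-g(C)\ge\frac12\|X^C\|_{C'}^2$.*
4. *Adding $j$ missing edges to a simple graph on $V$ lowers $\Phi$ by at least $4j/n^3$. Adding a pair of nodes of $V$ to any network lowers $\Phi$ by at least $n^{-O(1)}$.*

*Proof.* Let $\Delta=A_H-A_{H+C}$, so that $0\preceq\Delta\preceq A_H$. The decrease of $\Phi$ is $2g(C)-\|\Delta\|^2$, and $\|\Delta\|^2\le g(C)$. This proves part 1. Part 2 is (1) summed over the columns of $D$. Part 3 follows by normalizing $L+C$ to the identity on its range and using $1-(1+t)^{-1}\ge t/2$ for $t\in[0,1]$.

For part 4, let $L'\preceq L''\preceq\lambda I$ be connected weighted Laplacians on $V$. Comparing their ordered eigenvalues gives
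$$\|L'^\dagger\|^2-\|L''^\dagger\|^2\ge2\,\mathrm{Tr}(L''-L')/\lambda^3.$$
For simple graphs take $\lambda=n$. For networks, apply this to the Schur complements onto $V$. ∎

We will use the following *amplification*. Suppose that a random multiset of at most $k$ pairs has expected gain $\Omega(\mathrm{opt}_k)$. Its gain never exceeds $\mathrm{opt}_k$, so it is $\Omega(\mathrm{opt}_k)$ with constant probability. Among $O(\log n)$ independent trials, the one with the largest estimated gain has gain $\Omega(\mathrm{opt}_k)$ with high probability.

### 3.3 Fractional Relaxation

We charge $\rho_e$ for one unit of weight on $e$. The next lemma adapts the parallel-sum witness that Yalamanchili and Bhaskara [10] introduced for algebraic connectivity. Parallel sums are due to Anderson and Duffin [11].

**Lemma 3.2.** *There is a weighting $C^*\preceq L$ with $\sum_ec_e^*\rho_e\le4k$ and $\|X\|_{C^*}^2\ge\mathrm{opt}_k$.*

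*Proof.* Let $M$ attain $\mathrm{opt}_k$, and put
$$Y=2\,\mathrm{diag}(M),\qquad C^*=Y-Y(L+Y)^{-1}Y.$$
The inverse is entrywise nonnegative and $(L+Y)\mathbf 1=Y\mathbf 1$, so $C^*$ is a Laplacian. Its quadratic form is $\min_z\{\|z\|_L^2+\|\phi-z\|_Y^2\}$. Taking $z=\phi$ gives $C^*\preceq L$. Since $Y\succeq M$, Lemma 3.1(2) gives $\|X\|_{C^*}^2\ge g(M)$. Finally,
$$\sum_ec_e^*\le\tfrac12\mathrm{Tr}\,Y\le2k,\qquad \sum_ec_e^*R_e=\mathrm{Tr}(L^\dagger C^*)\le\mathrm{rank}\,C^*\le2k.\qquad∎$$

**Lemma 3.3.** *Let $\tilde\rho_e\ge\rho_e$, let $0<\sum_ec_e\tilde\rho_e\le\kappa$, and let $j\le\kappa$ be a positive integer. Let $M$ consist of $j$ independent pairs, each drawn with probability proportional to $c_e\tilde\rho_e$. Then $\mathbb E\,g(M)\ge(j/\kappa)g(C)$. Consequently,*
$$\mathrm{opt}_j\ge\frac{j}{8k}\,\mathrm{opt}_k\qquad(1\le j\le k).\tag{2}$$

*Proof.* Rescale $C$ so that $\sum_ec_e\tilde\rho_e=j$. By concavity and monotonicity, this retains at least a $j/\kappa$ fraction of the gain. For a zero-sum $\xi$, Thomson's principle gives a flow $f$ with
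$$\xi^\top(L+C)^\dagger\xi=\sum_ef_e^2/c_e+\Big\|\xi-\sum_ef_eb_e\Big\|_{L^\dagger}^2.$$
Send $f_e/(c_e\tilde\rho_e)$ along each sampled copy of $e$, and route the remaining demand electrically in $H$. The remaining demand has mean $\xi-\sum_ef_eb_e$. Its variance in the $L^\dagger$ norm, plus the expected energy on the sampled copies, is at most
$$\sum_e\frac{f_e^2(R_e+1)}{c_e\tilde\rho_e}\le\sum_e\frac{f_e^2}{c_e}.$$
Hence $\mathbb E(L+M)^\dagger\preceq(L+C)^\dagger$, which proves the first claim.

For (2), take $C=C^*$, $\tilde\rho=\rho$ and $\kappa=4k$. Lemma 3.1(3) gives $g(C^*)\ge\mathrm{opt}_k/2$. ∎

### 3.4 Limits of the Gradient-Based Approach

The gradient omits the denominator of $g(e)=\|x_e\|^2/\rho_e$. This can cost a polynomial factor. Proofs omitted from the main text are in the Appendix.

**Lemma 3.4.** *For every fixed $\epsilon\in[0,1)$ there are arbitrarily large trees with the following property. Every missing edge whose gradient is at least $1-\epsilon$ times the maximum obtains only an $O_\epsilon(n^{-2/5})$ fraction of the optimal decrease for $k=1$.*

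## 4 Fast Approximation Algorithm

We first reduce the number of candidate pairs to $\tilde O(n)$. We then approximate the relaxation in polylogarithmically many rounds. Finally, we replace repeated and existing pairs by distinct missing edges.

### 4.1 Pruning by Random Forests

Fix a network and a nonzero vector $y\ge0$. Join each node $u$ to a new *ground* node with conductance $y_u$. Put $Y=\mathrm{diag}(y)$ and $W=(L+Y)^{-1}$. A random walk from $u$ enters the ground from $w$ with probability $\pi_u(w)=W_{uw}y_w$. Define
$$\sigma_u=\tfrac12\sum_{w,w'}\pi_u(w)\pi_u(w')R_{ww'}.$$

For a nonempty node set $U$, let $h$ equal $1$ on $U$ and satisfy $(L+Y)h=0$ outside $U$. Put $\nu^U=(L+Y)h$, and $\nu^\emptyset=0$. This is the equilibrium measure of classical potential theory.

**Lemma 4.1.** *The following hold.*

1. $\sum_w\pi_u(w)R_{uw}\le\sigma_u+W_{uu}$.
2. *The vector $\nu^U$ is nonnegative and supported on $U$, with $|\nu^U|\le|y|$. For $u\in U$, we have $\big((L+\mathrm{diag}\,\nu^U)^{-1}\big)_{uu}\le W_{uu}$.*
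3. $\sum_u\nu_u^U\sigma_u\le2\sum_uy_uW_{uu}$.

**Lemma 4.2.** *In time nearly linear in the size of $H$, one can find a set $\mathcal C$ of $O(n\log^3n)$ pairs with the following property, with high probability. For every pair $uv$ there is a node $w$ such that each of $uw$ and $wv$ either has equal endpoints, or belongs to $\mathcal C$ and has resistance $O(\rho_{uv})$.*

*Proof.* Run the following phases for each power of two $r$ between $1$ and $64(n+1)$. Maintain an active set $U$ and a vector $y$ supported on $U$, with the invariant
$$W_{uu}\le r\qquad(u\in U).$$
Initially all nodes are active and $y=\mathbf 1/r$.

In each phase, sample $O(\log n)$ spanning trees of the network with its ground. The *root* of $v$ in a tree is the last node before the ground on the path from $v$. For every tree and every node $v$, add the pair formed by $v$ and its root to $\mathcal C$, unless they coincide.

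Next estimate every $W_{uu}$ and $\sigma_u$. The first is a squared row norm of $W[\mathbf B^\top,Y^{1/2}]$. For the second, sketch the resistance embedding. The variance of the sketched points under $\pi_u$ approximates $\sigma_u$, and all these variances are obtained by applying $WY$ to the coordinates and their squares. From the estimates, choose $U_1,U_2\subseteq U$ such that:

- $U_1$ contains every active node with $W_{uu}<r/16$, and only nodes with $W_{uu}\le r/8$;
- $U_2$ contains every active node with $\sigma_u>32r$, and only nodes with $\sigma_u\ge16r$.

Retire the other active nodes. Continue with $U'=U_1\cup U_2$ and $y'=\nu^{U_1}/8+\nu^{U_2}$.

Dividing ground conductances by eight increases the inverse by at most a factor of eight. Lemma 4.1(2) therefore preserves the invariant. Part 3 of that lemma gives $16r|\nu^{U_2}|\le2r|y|$, so $|y'|\le|y|/4$. In the computation, we round $y'$ upward on $U'$ so that these entries are $\Omega(|y|/n)$ and $|y'|\le|y|/2$. Rounding upward preserves the invariant.

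While some $u$ is active, Cauchy–Schwarz gives
$$1\le W_{uu}\,\mathbf 1^\top(L+Y)\mathbf 1\le r|y|.$$
All nodes therefore retire within $O(\log n)$ phases. This proves the size and time bounds.

Now fix $uv$, choose $r\in[32\rho_{uv},64\rho_{uv})$, and consider the phase in which $u$ retires. Then $W_{uu}\ge r/16\ge2R_{uv}$, and $\sum_w\pi_u(w)R_{uw}\le33r$.

Run Wilson's algorithm first from $u$ and then from $v$. With probability at least $1/2$, the root $w$ of $u$ has $R_{uw}\le66r$. Independently, the walk from $v$ hits $u$ before the ground with probability $W_{uv}/W_{uu}$. This is at least $1/2$, since $W_{uv}\le W_{vv}$ implies
$$W_{uu}-W_{uv}\le b_{uv}^\top Wb_{uv}\le R_{uv}.$$
When both events occur, $v$ also has root $w$, and $R_{vw}\le67r$. Each exact sample thus serves $uv$ with probability at least $1/4$. A union bound over pairs and sampling errors completes the proof. ∎

### 4.2 Weight Doubling

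Sketching gives prices $\tilde\rho_e\in[\rho_e,2\rho_e]$. By Lemma 4.2, every pair $e$ is spanned by a path of at most two candidates. Each has price at most $\alpha\rho_e$, for an absolute constant $\alpha$. The *cost* of a weighting is $\sum_ec_e\tilde\rho_e$.

As in parallel packing algorithms [12], we raise all profitable weights at once.

**Algorithm 1: Insert$(H,k)$**

1. Compute $\mathcal C$ and the prices. Put $J=4\lceil\log_2(4k|\mathcal C|)\rceil$.
2. For each power of two $\tau$ in a sufficiently wide range $[n^{-O(1)},n^{O(1)}]$:
   - Set $c_e=1/(2|\mathcal C|\tilde\rho_e)$ for $e\in\mathcal C$.
   - Perform $J$ rounds, stopping early if the cost reaches $k$. In each round, sketch $X^C$. Double every $c_e$ with $\|x_e^C\|^2\ge2\tau\tilde\rho_e$, and none with $\|x_e^C\|^2<\tau\tilde\rho_e$.
   - Draw $O(\log n)$ multisets of $k$ pairs as in Lemma 3.3.
3. Return the multiset of largest estimated gain.

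**Lemma 4.3.** *For $k=O(n^2)$, Insert takes $\tilde O(|E(H)|+k)$ time. With high probability, its output has gain $\Omega(\mathrm{opt}_k)$.*

*Proof.* There are $O(\log^2n)$ rounds and samples, each taking nearly linear time.

Take $C^*$ from Lemma 3.2 and put $\Gamma=\|X\|_{C^*}^2$. Then $n^{-O(1)}\le\mathrm{opt}_k\le\Gamma\le\Phi(H)$. One of the thresholds tried therefore satisfies
$$\frac{\Gamma}{1024\alpha k}<\tau\le\frac{\Gamma}{512\alpha k}.$$
We show that this run ends with $g(C)=\Omega(\Gamma)$. Its final cost is at most $2k$, so Lemma 3.3 and amplification then finish the proof.

The initial cost is $1/2$. By Lemma 3.1(3), each round raises $g$ by at least $\tau/2$ times the added cost. If the cost reaches $k$, then $g(C)\ge\tau k/4=\Omega(\Gamma)$.

Suppose instead that the cost stays below $k$ and that the final gain is at most $\Gamma/16$. Since $C^*\preceq L$, Lemma 3.1(2) gives, in every round,
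$$\|X-X^C\|_{C^*}^2\le g(C)\le\Gamma/16.$$
Draw a pair $e$ with probability $c_e^*\|x_e\|^2/\Gamma$. In any fixed round,
$$\Pr\Big[\|x_e\|^2<\frac{\Gamma\rho_e}{16k}\Big]\le\frac14,\qquad \Pr\Big[\|x_e-x_e^C\|>\frac{\|x_e\|}2\Big]\le\frac14.$$
So with probability at least $1/2$ we have $\|x_e^C\|^2\ge\Gamma\rho_e/(64k)$. By the triangle inequality, a candidate $e'$ on the path for $e$ then satisfies
$$\|x_{e'}^C\|^2\ge\frac{\Gamma\rho_e}{256k}\ge2\tau\tilde\rho_{e'},$$
and it is doubled.

By averaging, this happens for some fixed pair in at least $J/2$ rounds. One of its candidates is doubled at least $J/4$ times. That candidate alone then costs at least $2k$, a contradiction. ∎

### 4.3 From Pairs to Missing Edges

Replacing pairs by two-edge paths, as in [10], removes repetitions. This is not enough here, because those paths may already be in $G$ and then decrease nothing. We use the paths to make the remaining pairs a small perturbation. We then recover the gain of that perturbation by completing random triangles.

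**Lemma 4.4.** *Let $p\ge1$ be a constant integer with $n\ge32p$, and let $M$ be a multiset of $s\ge1$ pairs in $V$. In $\tilde O(m+s)$ time, with high probability, one can add $O(ps)$ missing edges to $G$ to obtain a graph $G_1$ with the following property. Either $G_1$ is complete, or we also obtain a multiset $M'$ of at most $s$ edges of $G_1$ such that*
$$pM'\preceq L_1,\qquad \Phi(G_1)-\Phi(G+M)\le4\|X\|_{M'}^2+64s/n^3.\tag{3}$$
*Here $L_1$ and $X$ refer to $G_1$.*

*Proof.* Put $h=\lfloor n/(32p)\rfloor$. If all degrees in $M$ are at most $h$, take $M'=M$.

Otherwise $s>h$. If $\lceil2s/h\rceil>n$, then $n^2=O(ps)$, and we complete the graph. In the remaining case, choose a set $U$ of $\lceil2s/h\rceil$ nodes that contains all nodes of $M$-degree above $h$. Make each node of $U$ adjacent to all other nodes, using $O(ps)$ edges. Redistribute the endpoints of $M$ that lie in $U$ evenly over $U$, and discard loops. The resulting $M'$ has maximum degree at most $h$.

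For each $uv\in M'$, insert $uv$ if it is missing. Then repeat the following $4p$ times: choose $z\notin\{u,v\}$ that has not been chosen for any pair containing $u$ or $v$, and insert $uz$ and $zv$ if they are missing. At most $8ph+2\le n/2$ nodes are forbidden, so random trials find $z$ quickly.

Each edge lies on at most two of these paths. Summing the inequalities
$$b_{uv}b_{uv}^\top\preceq2b_{uz}b_{uz}^\top+2b_{zv}b_{zv}^\top\tag{4}$$
gives $4pM'\preceq4L_1$.

For $u\in U$, the vector $P\mathbf e_u$ is an eigenvector of $L_1$ with eigenvalue $n$, so $\|x_u\|\le n^{-3/2}$. Moving endpoints changes each $x_e$ by at most $4n^{-3/2}$ in norm. Hence $\|X\|_M^2\le2\|X\|_{M'}^2+32s/n^3$. Finally, Lemma 3.1 gives
$$\Phi(G_1)-\Phi(G+M)\le\Phi(G_1)-\Phi(G_1+M)\le2\|X\|_M^2.\qquad∎$$

**Lemma 4.5.** *Let $M'\preceq L_1$ be a multiset of at most $s$ edges of a connected simple graph $G_1$. For each $uv\in M'$, independently choose a uniform $z\in V$ and add whichever of $uz,zv$ are missing edges. The expected decrease of $\Phi$ is at least $\frac1{24}\big(\|X\|_{M'}^2-16s/n^3\big)$.*

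*Proof.* Let $T$ be the set of added edges. By (1),
$$g(T)=\sum_\phi\lambda^{-3}g_\phi,\qquad g_\phi=\min_\psi\{\|\psi\|_{L_1}^2+\|\phi-\psi\|_T^2\},$$
where $\phi$ runs over orthonormal eigenvectors of $L_1$ with eigenvalues $\lambda>0$. For a flow $F$ on $T$, put $\partial F=\sum_eF_eb_e$. Completing both squares gives
$$g_\phi\ge2\phi^\top\partial F-\|F\|^2-\|\partial F\|_{L_1^\dagger}^2.\tag{5}$$

Fix $\phi$ with $\lambda\le n/2$, and let $\gamma=\phi^\top M'\phi$. For each $uv\in M'$, send $\phi_u-\phi_v$ along $u\to z\to v$, keeping only the part on missing edges. Let $F$ be the sum of these independent flows.

Write $\bar L=nP-L_1$ for the Laplacian of the complement of $G_1$. On a missing edge $e$ we have $\mathbb EF_e=b_e^\top M'\phi/n$. Therefore $\mathbb E\,\partial F=\bar LM'\phi/n$, and
$$\mathbb E\,\phi^\top\partial F=(1-\lambda/n)\gamma\ge\gamma/2.$$
The matrix $\bar L\preceq nI$ commutes with $L_1$, and $M'\preceq L_1\preceq nI$. Hence
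$$\|\mathbb EF\|^2\le\|M'\phi\|^2/n\le\gamma,\qquad \|\mathbb E\,\partial F\|_{L_1^\dagger}^2\le\|M'\phi\|_{L_1^\dagger}^2\le\gamma.$$

Each nonzero summand of $F$ follows a path of at most two edges. Because $uv$ is an edge, the ends of this path are within distance two in $G_1$. Both variances are therefore at most $2\gamma$. Applying (5) to $F/12$ gives
$$\mathbb Eg_\phi\ge\gamma/12-6\gamma/144=\gamma/24.$$

Eigenvectors with $\lambda>n/2$ contribute at most $8\,\mathrm{Tr}(M')/n^3\le16s/n^3$ to $\|X\|_{M'}^2$. Summing over the other eigenvectors and using Lemma 3.1(1) proves the claim. ∎

### 4.4 The Algorithm and Its Performance

Choose an integer constant $\kappa_1$ such that Lemma 4.4 with $p=1$ adds at most $(\kappa_1-3)s$ edges. Budgets $k<\kappa_1$ are treated in Appendix A.3.

**Algorithm 2: BatchFast$(G,k)$, for $k\ge\kappa_1$**

1. Put $s=\lfloor k/\kappa_1\rfloor$ and $M=\mathrm{Insert}(G,s)$.
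2. Apply Lemma 4.4 with $p=1$.
3. Complete random triangles as in Lemma 4.5.
4. Add arbitrary missing edges until exactly $k$ edges have been added.
5. Run steps 3–4 independently $O(\log n)$ times. Return the set whose estimated gain in $G$ is largest.

**Theorem 4.6.** *There is an absolute constant $\eta>0$ such that the following holds for every connected simple unweighted graph $G$ and every $1\le k\le|Q|$. BatchFast takes $\tilde O(m+k)$ time and, with high probability, returns $T\subseteq Q$ with $|T|=k$ and $g(T)\ge\eta\,\mathrm{opt}_k$. In particular,*
$$B(G)-B(G+T)\ge\frac\eta2\big(B(G)-B(G+T^*)\big).$$

*Proof.* Assume $k\ge\kappa_1$. Step 2 adds fewer than $k\le|Q|$ edges, so $G_1$ is not complete. Step 3 adds at most $2s$ edges, so step 4 adds at least $s$.

Let $\delta_2,\delta_3,\delta_4$ be the decreases of $\Phi$ in these steps, and condition on steps 1–2. We have $\delta_4\ge4s/n^3$. By (3) and Lemma 4.5,
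$$g(M)\le\Phi(G)-\Phi(G+M)\le\delta_2+96\,\mathbb E\delta_3+128s/n^3\le96\,\mathbb E(\delta_2+\delta_3+\delta_4).$$
One trial thus has $\mathbb Eg(T)\ge g(M)/192$. By Lemma 4.3 and (2), this is $\Omega(\mathrm{opt}_k)$. Amplification gives the first guarantee. The second follows from Lemma 3.1(1) and $g(T^*)\le\mathrm{opt}_k$.

Step 4 scans pairs in order and skips existing edges, in $\tilde O(m+k)$ time. The other steps are nearly linear by the preceding lemmas. ∎

## 5 Fast Bicriteria Algorithm

Repeating BatchFast reduces the distance to the optimum geometrically, but each repetition uses $k$ more edges. To stay within $O(k)$ edges, we alternate batches of insertions and deletions. We do this in a model where all new edges meet at one node.

### 5.1 Terminal Formulation

A *terminal set* $S$ is a nonempty family of nodes of $V$, with repetitions treated as distinct terminals. The network $H_S$ consists of $G$ and one edge from each terminal to $*$. Write $A_S=A_{H_S}$ and $\Phi(S)=\Phi(H_S)$. In this section $L$ is the Laplacian of $G$, and $\phi_i$ is the value of $\phi$ at the node of terminal $i$.

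Eliminating $*$ shows that $A_S$ is the pseudoinverse of the Laplacian with quadratic form
$$\|\phi\|_L^2+\min_t\sum_{i\in S}(\phi_i-t)^2.\tag{6}$$

By (4) with $z=*$, adding a pair to $H_S$ helps no more than adding two terminals at each of its endpoints in $V$. Let $S^*$ be the $4k$ terminals obtained in this way from $T^*$. By (6), $\Phi(S^*)\le\Phi(G+T^*)$. Put
$$S^+=S\uplus S^*,\qquad \delta(S)=\Phi(S)-\Phi(S^+).$$
Monotonicity and Lemma 3.1(4) give
$$\delta(S)\ge\Phi(S)-\Phi(S^*),\qquad \delta(S)\ge\Phi(S)-\Phi(H_S+T^*)\ge n^{-O(1)}.\tag{7}$$

We next describe the effect of deleting terminals. Assume $|S|\ge2$. Attach a separate pendant edge to each terminal, and let $K_S$ be the Schur complement of the resulting Laplacian onto the pendant tips. It is a connected Laplacian on $S$, and
$$x^\top K_Sx=\min_z\{\|z\|_L^2+\|x-\Pi^\top z\|^2\},\qquad K_S=I-\Pi^\top(L+\Pi\Pi^\top)^{-1}\Pi,\tag{8}$$
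where column $i$ of $\Pi$ is the basis vector of the node of $i$. For a nonempty $S'\subseteq S$, the matrix $K_{S'}$ is the Schur complement of $K_S$ onto $S'$.

For a zero-sum $\xi$, put $x_i=(L^\dagger\xi)_i$. Absorbing the constant $t$ of (6) into the variable $z$ of (1) gives
$$\xi^\top(L^\dagger-A_S)\xi=x_S^\top K_Sx_S.\tag{9}$$
Let $d_i=(K_S)_{ii}$ and $q_i=L^\dagger\Pi K_S\mathbf e_i$, so that $q_i^\top\xi=(K_Sx_S)_i$. For $F\subsetneq S$, the Schur complement formula gives
$$A_{S\setminus F}-A_S=[q_i]_{i\in F}\,\big((K_S)_{FF}\big)^{-1}\,[q_i]_{i\in F}^\top.\tag{10}$$

For a vector $\theta\ge0$ on $S$, define
$$N_i=q_iq_i^\top/d_i,\qquad N(\theta)=\sum_i\theta_iN_i,$$
$$a_i=\langle A_S,N_i\rangle+\|N_i\|^2,\qquad \Xi(\theta)=\sum_i\theta_ia_i+\|N(\theta)\|^2.$$
The polynomial $\Xi$ has nonnegative coefficients. It will bound the cost of a deletion.

**Lemma 5.1.** *If $\Phi(S)\ge\Phi(S^*)$, there is $S^\circ\subseteq S$ with $|S\setminus S^\circ|\le16k$ and $\Xi(\mathbf 1_{S^\circ})\le544\,\delta(S)$.*

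*Proof.* Let $K'=K_{S^+}$, with diagonal $d'$. The matrix $K'_{SS}-K_S$ is positive semidefinite, has rank at most $4k$, and is bounded by $K'_{SS}\preceq2\,\mathrm{diag}(d'_S)$. Normalizing by this diagonal and taking the trace gives
$$\sum_{i\in S}(1-d_i/d_i')\le8k.$$
All terms are nonnegative. So $S^\circ=\{i\in S:d_i'\le2d_i\}$ omits at most $16k$ terminals.

Put $A=A_{S^+}$, $\Delta_1=A_S-A$, $\Delta_2=A_{S^*}-A$ and $\Delta=\Delta_1+\Delta_2$. Fix $\xi$ and the corresponding $x\in\mathbb R^{S^+}$. Let $x^1$ and $x^2$ be the extensions of $x_S$ and $x_{S^*}$ of minimum $K'$-energy. By (9) and orthogonality,
$$\|x-x^j\|_{K'}^2=\xi^\top\Delta_j\xi\qquad(j=1,2).$$
For $i\in S$ we have $(K'x^1)_i=q_i^\top\xi$ and $(K'x^2)_i=0$. Using $K'\preceq2\,\mathrm{diag}(d')$, we obtain
$$\sum_{i\in S^\circ}\frac{(q_i^\top\xi)^2}{d_i}\le2\sum_{i\in S^+}\frac{(K'(x^1-x^2))_i^2}{d_i'}\le4\|x^1-x^2\|_{K'}^2\le8\,\xi^\top\Delta\xi.$$

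Thus $N=N(\mathbf 1_{S^\circ})$ satisfies $N\preceq8\Delta$. Since $A_S\preceq A+\Delta$,
$$\begin{aligned}\Xi(\mathbf 1_{S^\circ})&\le\langle A_S,N\rangle+2\|N\|^2\le8\langle A,\Delta\rangle+136\|\Delta\|^2\\&\le272\sum_{j=1}^2\big(2\langle A,\Delta_j\rangle+\|\Delta_j\|^2\big).\end{aligned}$$
The two summands are $\Phi(S)-\Phi(S^+)$ and $\Phi(S^*)-\Phi(S^+)$. Each is at most $\delta(S)$. ∎

### 5.2 Batch Deletion

The set $S^\circ$ depends on the unknown optimum, so a cheap batch must be found without it. The first step below uses the selection of diagonally dominant subsets from [13].

**Lemma 5.2.** *There is an absolute constant $\kappa_2$ with the following property. Given $S$ with $4096k\le s=|S|=O(n^2)$, a randomized procedure Delete returns $F\subset S$ with $|F|=4k$ in $\tilde O(m+s)$ time. If $\Phi(S)\ge\Phi(S^*)$, then with probability at least $1/3$,*
$$\Phi(S\setminus F)-\Phi(S)\le\kappa_2\frac ks\,\delta(S).$$

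*Proof.* **Estimates.** We have $d_i\ge1/(n+1)$, since a path of at most $n+1$ edges joins tip $i$ to another tip. The minimizer in (8) is linear in $x$ and takes one solve. Hence all $d_i$ can be estimated by sketching. The same holds for $\|q_i\|^2$, for $q_i^\top A_Sq_i$, and for $\sum_j\theta_j(q_j^\top q_i)^2/d_j$. We can therefore estimate all the *loads*
$$\ell_i=a_i+\langle N_i,N(\theta)\rangle$$
in nearly linear time.

**A diagonally dominant subset.** Put each terminal in a set $F'$ independently with probability $1/16$. For $i\in F'$, let
$$o_i=\sum_{j\in F'\setminus\{i\}}|(K_S)_{ij}|=d_i-(K_S\mathbf 1_{F'})_i.$$
Using the estimates, keep every $i\in F'$ with $o_i\le d_i/4$ and none with $o_i>d_i/2$. Call the result $F_0$.

Markov's inequality gives $\mathbb E|F_0|\ge3s/64$. So $O(\log n)$ trials yield $|F_0|\ge s/32$ with high probability. Every $F\subseteq F_0$ satisfies $(K_S)_{FF}\succeq\frac12\mathrm{diag}(d_F)$. By (10), $A_{S\setminus F}\preceq A_S+2N(\mathbf 1_F)$, and hence
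$$\Phi(S\setminus F)-\Phi(S)\le4\,\Xi(\mathbf 1_F).\tag{11}$$

**Filtering.** Fix a threshold $\tau$ and put $J=\lceil\log_2s\rceil$. Start with $\theta=0$ and all of $F_0$ active. In round $t=0,\dots,J$, deactivate every terminal with $\ell_i>2\tau$ and none with $\ell_i\le\tau$. Then set $\theta_i=2^{t-J}$ for the terminals still active. Let $F_1$ be the set active at the end.

After round $0$ we have $|\theta|\le1$, and $\|N_i\|^2\le a_i\le2\tau$ on the support of $\theta$. Thus $\Xi(\theta)\le4\tau|\theta|$. A later increment $\zeta$ satisfies $\zeta\le\theta$, so it raises $\Xi$ by at most $3\sum_i\zeta_i\ell_i\le6\tau|\zeta|$. At the end,
$$\Xi(\mathbf 1_{F_1})\le\Xi(\theta)\le6\tau s.$$

Put $\Lambda=544\,\delta(S)$. Loads never decrease, so every deactivated terminal has final load above $\tau$. By Lemma 5.1 and Cauchy–Schwarz, the final loads in $S^\circ$ sum to at most $\Lambda+\sqrt{6\tau s\Lambda}$.

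If $\tau\ge10^7\Lambda/s$, it follows that at most $s/256$ terminals of $S^\circ$ are deactivated. At most $16k\le s/256$ terminals lie outside $S^\circ$. Hence $|F_1|\ge s/64$.

Try all powers of two in a sufficiently wide range $[n^{-O(1)},n^{O(1)}]$, and keep the smallest $\tau$ for which $|F_1|\ge s/64$. By (7), this range covers $10^7\Lambda/s$. Therefore $\Xi(\mathbf 1_{F_1})=O(\delta(S))$.

Return a uniformly random subset $F\subseteq F_1$ of size $4k$, or an arbitrary $4k$ terminals if a step has failed. Since $\Xi$ has nonnegative coefficients,
$$\mathbb E\,\Xi(\mathbf 1_F)\le\frac{4k}{|F_1|}\,\Xi(\mathbf 1_{F_1}).$$
Now (11) and Markov's inequality complete the proof. ∎

### 5.3 The Algorithm and Its Performance

Let $\kappa_3\ge4096$ be a sufficiently large constant, and let $p=\lceil\max\{32,16/\eta\}\rceil$.

**Algorithm 3: SwapFast$(G,k)$**

1. Let $s$ be the least perfect square with $s\ge\kappa_3k$. Choose any $S$ with $s$ terminals.
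2. Repeat $O(\log n)$ times:
   - Put $S^-=S\setminus\mathrm{Delete}(S)$.
   - Run $\mathrm{Insert}(H_{S^-},k)$. Form $S'$ from $S^-$ by adding two terminals at each endpoint in $V$ of each returned pair, and pad it to size $s$.
   - Estimate $\delta^-=\Phi(S^-)-\Phi(S)$ and $\delta^+=\Phi(S^-)-\Phi(S')$ within a factor of two. Replace $S$ by $S'$ if the estimate of $\delta^+$ is at least eight times that of $\delta^-$.
3. Place an expander on $S$. Let $M$ be the resulting multiset of pairs in $V$, with loops discarded and one arbitrary pair added. Put $s'=|M|$.
4. Apply Lemma 4.4 to $M$ with parameter $p$, obtaining $G_1$.
5. If $G_1$ has at most $ps'$ missing edges, add them all. Otherwise add $\mathrm{BatchFast}(G_1,ps')$. Return the edges added in steps 4–5.

**Lemma 5.3.** *With high probability, step 2 ends with $\Phi(S)\le\Phi(S^*)$.*

*Proof.* Both $\delta^-$ and $\delta^+$ are decreases caused by adding pairs to $H_{S^-}$. Lemma 3.1(1–2) therefore provides the estimates, up to an additive error that is negligible compared with $\delta(S)$. An accepted swap has $\delta^+\ge2\delta^-$, so $\Phi(S)$ never increases. A swap is accepted whenever $\delta^+\ge32\delta^-$.

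The network $H_{S^+}$ is $H_{S^-}$ plus $8k$ pairs. Thus $\mathrm{opt}_{8k}\ge\delta(S)/2$ in $H_{S^-}$. Lemma 4.3 and (2) give $\delta^+\ge\eta'\delta(S)$ for an absolute constant $\eta'>0$.

Choose $\kappa_3\ge32\kappa_2/\eta'$. While $\Phi(S)>\Phi(S^*)$, Lemma 5.2 shows that each round has constant probability of lowering $\Phi(S)$ by at least $\eta'\delta(S)/2$.

By (7), such a round reduces the excess $\Phi(S)-\Phi(S^*)$ by a constant fraction, and also by at least $n^{-O(1)}$. The initial excess is at most $n^{O(1)}$. Hence $O(\log n)$ successful rounds make it nonpositive, and a Chernoff bound finishes the proof. ∎

**Theorem 5.4.** *For every connected simple unweighted graph $G$ and every $1\le k\le|Q|$, SwapFast takes $\tilde O(m+k)$ time. With high probability, it returns $T\subseteq Q$ with*
$$|T|=O(k)\qquad\text{and}\qquad B(G+T)\le B(G+T^*).$$

*Proof.* The expander has $\lambda_2\ge1$, so $\|\phi\|_M^2\ge\min_t\sum_{i\in S}(\phi_i-t)^2$. By (6) and Lemma 5.3,
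$$\Phi(G+M)\le\Phi(S)\le\Phi(S^*)\le\Phi(G+T^*).$$

If step 5 completes the graph, the claim follows from monotonicity. Otherwise (3) holds. The multiset $pM'$ has at most $ps'$ pairs and satisfies $pM'\preceq L_1$. By Lemma 3.1(3), its gain in $G_1$ is at least $\frac p2\|X\|_{M'}^2$.

By Theorem 4.6 and Lemma 3.1(1, 4), step 5 therefore lowers $\Phi$ by at least
$$\max\Big\{\frac{\eta p}2\|X\|_{M'}^2,\ \frac{4ps'}{n^3}\Big\}\ge4\|X\|_{M'}^2+\frac{64s'}{n^3}\ge\Phi(G_1)-\Phi(G+M).$$
Hence $\Phi(G+T)\le\Phi(G+M)\le\Phi(G+T^*)$.

Steps 4–5 add $O(ps')=O(k)$ edges. The algorithm makes $O(\log n)$ calls to nearly linear procedures on networks with $O(m+k)$ edges, which proves the time bound. ∎

## 6 Related Work

**Biharmonic Distance.** The closest work is [1], whose problem and candidate set we keep. We know of no earlier constant-factor guarantee for Problem 1 on general graphs.

**Optimization via Edge Addition.** The analogous problem for the Kirchhoff index is NP-hard [14]. Fast greedy methods for it appear in [15], and greedy selection can have an unbounded ratio in final value [16]. Yalamanchili and Bhaskara gave polynomial-time bicriteria algorithms [17, 18]. The later one adds $2(1+\epsilon)k$ edges and reaches at most $2(1+1/\epsilon)$ times the optimum plus $n(n-1)$. For algebraic connectivity, they obtain a constant factor with $O(k)$ edges by semidefinite programming [10]. Our use of their witness requires no semidefinite program.

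**Node Selection.** The terminal formulation is close to central vertex selection [18] and leader selection [19]. Alternating insertions and deletions is an established idea, used in the swap heuristic of [19] and in forward–backward greedy selection [20]. Lemmas 4.3, 5.1 and 5.2 allow us to exchange $\Theta(k)$ terminals at a time in nearly linear time.

**Proximity in Resistance Distance.** Sketching combined with locality-sensitive hashing gives a logarithmic approximation to resistance nearest neighbors after nearly linear preprocessing [21]. We need constant stretch, which Lemma 4.2 obtains from random forests.

## 7 Conclusion

For connected simple unweighted graphs in which every missing edge is available, we gave two randomized $\tilde O(m+k)$-time algorithms for reducing total biharmonic distance. One obtains a constant fraction of the optimal decrease with exactly $k$ edges. The other matches the optimal value with $O(k)$ edges. We have not obtained a constant-factor approximation of the final value with exactly $k$ edges. Doing so in nearly linear time, and making the constants practical, are natural next steps.

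## A Appendix

### A.1 Proof of Lemma 3.4

Take adjacent nodes $a$ and $b$, each with $N=\lfloor\beta\ell^{5/2}\rfloor$ leaves. Attach a path of $\ell$ further nodes to $a$. Here $\beta>0$ is a small constant depending on $\epsilon$, and $\ell\to\infty$. Thus $n=\Theta_\epsilon(\ell^{5/2})$.

For a tree edge $f$, let $V_f$ be its side not containing $a$. For any pair $e$, put $\psi=L^\dagger b_e$. Flows in a tree are unique, so
$$\|x_e\|^2=\psi^\top L^\dagger\psi=\sum_{f\in E}\Big(\sum_{v\in V_f}\psi_v\Big)^2.$$

If $e$ is a tree edge, then $\psi=\pm P\mathbf 1_{V_e}$. Each inner sum is then at most $\min\{|V_e|,|V_f|\}$ in absolute value. Hence $\|x_e\|=O(\ell^{3/2})$ for edges of the long path, and $\|x_e\|=O(N)$ for the other edges. A path in the tree uses at most three edges of the second kind. Every pair at distance $t$ therefore has
$$\|x_e\|=O(N+t\ell^{3/2}).$$

Consider the pair formed by $a$ and the far end of the path. Before centering, its potential is $i$ at the $i$-th path node and zero elsewhere. The mean is at most one, so its gradient is $\Omega(\ell^5)$.

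For small enough $\beta$, every pair with at least $1-\epsilon$ times the maximum gradient thus has $t=\Omega_\epsilon(\ell)$. Since $t\le\ell+2$, its gain is $\|x_e\|^2/(1+t)=O_\epsilon(\ell^4)$.

In contrast, the pair formed by $a$ and a leaf of $b$ has $\rho_e=3$. Its inner sum for $f=ab$ has absolute value $\Omega(N)$, so its gain is $\Omega(N^2)=\Omega_\epsilon(\ell^5)$. By Lemma 3.1(1), the ratio of the decreases is $O_\epsilon(1/\ell)=O_\epsilon(n^{-2/5})$. ∎

### A.2 Proof of Lemma 4.1

**Part 1.** The number $\sigma_u$ is the variance of $(L^\dagger)^{1/2}\mathbf e_w$ for $w\sim\pi_u$. Also $\mathbf e_u-\pi_u=LW\mathbf e_u$. The bias–variance identity gives
$$\sum_w\pi_u(w)R_{uw}=\sigma_u+(WLW)_{uu},\tag{12}$$
and $WLW\preceq W$.

**Part 2.** Assume $U\ne\emptyset$. The maximum principle gives $0\le h\le1$. Hence $\nu^U\ge0$ and $|\nu^U|=y^\top h\le|y|$.

The Schur complement of $L+Y$ onto $U$ has row sums $\nu^U$. It therefore equals $L_U'+\mathrm{diag}\,\nu^U$ for a Laplacian $L_U'$. Let $L_U$ be the Schur complement of $L$ onto $U$, and let $F$ be the complement of $U$. Entrywise,
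$$0\le\big((L+Y)_{FF}\big)^{-1}\le(L_{FF})^{-1}.$$
So every conductance of $L_U'$ is at most the corresponding conductance of $L_U$, and
$$L_U'+\mathrm{diag}\,\nu^U\preceq L_U+\mathrm{diag}\,\nu^U.$$
The left side is positive definite. The inverses of the two sides are the $U\times U$ blocks of $W$ and $(L+\mathrm{diag}\,\nu^U)^{-1}$, respectively. This proves the claim.

**Part 3.** Conditioning on the first step of the walk gives
$$\pi_u=\frac{y_u\mathbf e_u+\sum_{v\sim u}\pi_v}{y_u+\deg u},$$
where neighbors are counted with multiplicity. Variance is concave in the distribution, so $(L+Y)\sigma\ge0$ entrywise. Using $h\le1$ and (12),
$$(\nu^U)^\top\sigma=h^\top(L+Y)\sigma\le y^\top\sigma\le\sum_{u,w}y_uW_{uw}y_wR_{uw}.$$
The matrix $Y-YWY=LWY$ is the Laplacian with conductances $y_uW_{uw}y_w$. Since $WY\mathbf 1=\mathbf 1$, the last sum equals
$$2\,\mathrm{Tr}(L^\dagger LWY)=2\big(\mathrm{Tr}(WY)-1\big).\qquad∎$$

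### A.3 Proof of Theorem 4.6 for Small Budgets

Let $k<\kappa_1$. If $|Q|<\kappa_1$, then $\lambda_2\ge n-2|Q|\ge n/2$. Lemma 3.1(2) gives $\mathrm{opt}_k\le16k/n^3$, so any $k$ missing edges suffice by Lemma 3.1(1, 4).

Now assume $|Q|\ge\kappa_1$. By (2), it is enough to find one missing edge of gain $\Omega(\mathrm{opt}_1)$ and then pad arbitrarily. Let $uv=\mathrm{Insert}(G,1)$. There are three cases.

- If $uv\in Q$, take it.
- Suppose $uv\in E$ and some node $z$ has distance exactly two from $\{u,v\}$. Both $uz$ and $zv$ are missing, and both have $\rho\le4$. By the triangle inequality, one of them has gain at least $\|x_{uv}\|^2/16\ge g(uv)/16$.
- Otherwise $G$ has diameter at most three. Run BatchFast with budget $\kappa_1$, obtaining $T$. Since $g(T)\le\sum_{e\in T}\|x_e\|^2\le4\sum_{e\in T}g(e)$, some edge of $T$ has gain $\Omega(\mathrm{opt}_1)$.

A breadth-first search identifies the case. Sketching then selects a suitable edge among the $O(1)$ candidates. The total time is $\tilde O(m)$. ∎
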